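# THE NUMBER OF SUBPROBLEMS IN PENALTY FUNCTION ALGORITHMS WITH OBJECTIVE PARAMETERS AND A LOCAL SOLVER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the penalty function $|f_0(x)-M|^q+\sum_i\max\{f_i(x),0\}^p$ with objective parameter $M$ and fixed $p,q>1$. We ask how many subproblems are needed to reach an $\epsilon$-stationary point when each is solved only locally, starting from an earlier iterate. For $C^k$ problems in $n$ variables ($n,k\ge2$) with uniform bounds and a uniform Mangasarian–Fromovitz condition, we determine the worst-case exponent for all $p$ and $q$. For $p=q=2$ the number is of order $\epsilon^{-\min\{1,(n-1)/k\}}$, up to a logarithmic factor when $k=n-1$. A doubling and halving rule attains this order with every local solver. Against the worst local solver, no choice of parameters below the initial objective value does better. For $n=2$, $q\ge p$ and bounded parameters, the lower bound also holds for continuous steepest descent.

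## 1. Introduction.

Let $f_0,\dots,f_m:R^n\to R$, and let $X$ be the feasible set of

$$(P)\qquad \min\ f_0(x)\quad\text{s.t.}\quad f_i(x)\le0,\ \ i\in I=\{1,\dots,m\}.$$

A classical penalty method drives the weight of the constraint violation to infinity. Morrison [10] kept the weight fixed and moved a target for the objective value instead. Meng, Hu and Dang [9] extended this idea to the functions $Q(f_0(x)-M)+\sum_{i\in I}P(f_i(x))$, and the exactness of such functions was studied in [8]. We take $Q$ and $P$ to be powers:

$$F(x,M)=|f_0(x)-M|^q+\sum_{i\in I}f_i^+(x)^p,\qquad f_i^+=\max\{f_i,0\},\quad p,q>1.$$

A fixed weight on the sum can be absorbed in the constraints. The pairs $(q,p)=(2,2)$ and $(2,4)$ are both used in [9].

The OPFA algorithm of [9] minimizes $F(\cdot,M)$ globally and bisects on $M$. For compact connected $X$, it locates the optimal value within $\epsilon$ after $O(\log(1/\epsilon))$ subproblems. Since global minimization is hard, [9] also gives a modified OPFA algorithm, which computes only approximately stationary points of $F(\cdot,M)$. Its authors observe that few iterations are used and that the choice of $(P,Q)$ matters. This raises a question: *how many subproblems are needed when the solver is local, and how does this number depend on $(P,Q)$?*

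The closest earlier work is the target-following method of Cartis, Gould and Toint [4], [5]; see also [1]. It applies a local solver to a least-squares function of the above type and lowers the target in steps of length $O(\epsilon)$. These papers bound function evaluations. They count target reductions by dividing the range of the objective by the step [5, Lemma 3.3], which gives a bound of order $1/\epsilon$ at best. In contrast, augmented Lagrangian methods that may increase the penalty weight admit logarithmic bounds on the number of local solves [2].

We answer the question under the boundedness and regularity assumptions (A1)–(A3) below, for $C^k$ data with $n,k\ge2$. Put

$$\alpha=\min\Big\{1,\frac{n-1}{k}\Big\},\qquad 
E=\begin{cases}\alpha\,\dfrac{p-1}{q-1},& q\ge p,\\[2mm] \alpha+\dfrac pq-1,& q\le p.\end{cases}$$

We show that $O(\epsilon^{-E})$ subproblems suffice to reach an $\epsilon$-stationary point, and an $\epsilon$-KKT point if $q\ge p$. For $p=q=2$ and $k\ge n$, this improves the order $1/\epsilon$. We also show that $E$ is the best possible exponent against the worst local solver, among all schemes that use parameters $M\le f_0(x^0)$ and start each solve at the initial point $x^0$ or at an earlier iterate. Thus the logarithmic count of OPFA is lost, however the parameters are chosen in this range.

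Section 2 presents the algorithm and the upper bounds. Section 3 gives the examples that prove the lower bounds, and one on which the modified OPFA algorithm stays away from all KKT points.

## 2. A penalty function method with a local solver.

Fix integers $n,k\ge2$ and numbers $L,D>0$, $0<\sigma\le1$. Let $X_\sigma=\{x\mid f_i(x)\le\sigma,\ i\in I\}$. As in [9], a point $x^0\in X$ is given. We use the following assumptions.

- **(A1)** All $f_i$ belong to $C^k(R^n)$. Within distance $1$ of $X_\sigma$, the function $f_0$ and all partial derivatives of $f_0,\dots,f_m$ of orders $1,\dots,k$ are bounded by $L$ in absolute value.
- **(A2)** If $x\in X_\sigma$ and $\mu\ge0$ is supported on $\{i\in I\mid f_i(x)\ge0\}$, then $\|\sum_i\mu_i\nabla f_i(x)\|\ge\sigma\sum_i\mu_i$.
- **(A3)** $X_\sigma\subset[-D,D]^n$.

Assumption (A2) is a uniform Mangasarian–Fromovitz condition. The letters $c,C$ denote positive constants that depend only on $n,m,k,p,q,L,\sigma$, and on $D$ when (A3) is assumed. The tolerance $\epsilon>0$ is always small in terms of these quantities.

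**Definition 2.1** A point $x$ is *$\epsilon$-stationary* if $f_i(x)\le\epsilon$ for all $i\in I$ and

$$\Big\|\lambda\nabla f_0(x)+\sum_{i\in I}\mu_i\nabla f_i(x)\Big\|\le\epsilon$$

for some $\lambda\in\{-1,1\}$ and $\mu\ge0$ with $\mu_i=0$ whenever $f_i(x)<-\epsilon$. It is an *$\epsilon$-KKT point* if one can take $\lambda=1$.

Both signs of $\lambda$ are allowed, as in [9, Theorem 2.5], because $F$ penalizes both signs of $f_0-M$. Unlike that theorem, we exclude $\lambda=0$.

**Definition 2.2** A *local solver*, called with a parameter $M$ and a starting point $z$, returns a point $x$ with

$$F(x,M)\le F(z,M),\qquad\|\nabla F(x,M)\|\le\epsilon^p.\tag{1}$$

A *warm-started scheme* makes successive calls, each with $M\le f_0(x^0)$ and with $z$ equal to $x^0$ or to an earlier output. It may use complete knowledge of (P) to choose $M$ and $z$.

Points satisfying (1) exist because $F(\cdot,M)$ is $C^1$ and bounded below. We write

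$$r(x,M)=F(x,M)^{1/q},\qquad\nu=\max\Big\{\frac qp,\frac{q-1}{p-1}\Big\},\qquad\tau=\epsilon^{1/\nu},\qquad\omega=\max\{\tau,\epsilon\}.$$

By Minkowski's inequality, $r$ is $1$-Lipschitz in $M$. If $q\ge p$, then $\omega=\tau=\epsilon^{(p-1)/(q-1)}$. If $q\le p$, then $\omega=\epsilon$ and $\tau=\epsilon^{p/q}$. In both cases

$$\tau^q\ge\epsilon^p,\qquad\tau^{q-1}\ge\epsilon^{p-1},\qquad\omega^{1-\alpha}/\tau=\epsilon^{-E}.\tag{2}$$

We first describe the points at which the solver can stop with $r>\tau$.

**Theorem 2.1.** *Assume (A1) and (A2). Let $x\in X_\sigma$, $\|\nabla F(x,M)\|\le\epsilon^p$ and $r=r(x,M)>\tau$. Put $t=f_0(x)-M$. Then $|t|^{q-1}\ge c\epsilon^{p-1}$. Moreover, $\lambda=\operatorname{sgn}t$ and $\mu_i=pf_i^+(x)^{p-1}/(q|t|^{q-1})$ satisfy*

$$\Big\|\lambda\nabla f_0(x)+\sum_{i\in I}\mu_i\nabla f_i(x)\Big\|\le C\epsilon,\qquad\sum_{i\in I}\mu_i\le C,\qquad\max_{i\in I}f_i(x)\le Cr^\nu.$$

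*Proof.* Let $v=\max_{i\in I}f_i^+(x)$. We have

$$\nabla F=q|t|^{q-1}\operatorname{sgn}(t)\nabla f_0+p\sum_{i\in I}(f_i^+)^{p-1}\nabla f_i.\tag{3}$$

Hence (A1) and (A2) give

$$\sigma p\sum_{i\in I}f_i^+(x)^{p-1}\le C|t|^{q-1}+\epsilon^p.\tag{4}$$

Since $|t|^q+mv^p>\tau^q\ge\epsilon^p$, either $|t|\ge c\tau$ or $v\ge c\epsilon$. The bound $|t|^{q-1}\ge c\epsilon^{p-1}$ follows from (2) in the first case and from (4) in the second.

Dividing (3) and (4) by $q|t|^{q-1}$ now gives the first two estimates. The second of these implies $v\le Cr^{(q-1)/(p-1)}$. Also $v\le r^{q/p}$, so $v\le Cr^\nu$. □

Next we show that such points take few objective values. We use Yomdin's quantitative Sard theorem for polynomials [12], [13, Chapter 1]:

**(Y)** *If $G$ is a polynomial of degree at most $k$ in $l$ variables and $\theta>0$, then the set $\{G(z)\mid z\in[0,1]^l,\ \|\nabla G(z)\|\le\theta\}$ can be covered by $C(k,l)$ intervals of length $\theta$.*

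The passage from polynomials to smooth functions by Taylor expansion is also Yomdin's. We apply it to a Lagrangian, which is linear in the multipliers, so that only $x$ has to be localized.

Fix $K\ge1$. For $0<\theta\le1$, let $\Sigma(\theta)$ be the set of $x\in X_\sigma$ for which there are $\lambda=\pm1$, a nonempty set $A\subset I$ and $\mu\in[0,K]^A$ with

$$0\le f_i(x)\le K\theta\ \ (i\in A),\qquad\Big\|\lambda\nabla f_0(x)+\sum_{i\in A}\mu_i\nabla f_i(x)\Big\|\le K\theta.\tag{5}$$

**Theorem 2.2.** *Assume (A1)–(A3). Then $f_0(\Sigma(\theta))$ can be covered by $C\theta^{-\alpha}$ intervals of length $\theta$, where $C$ also depends on $K$. If all $f_i$ are real analytic, the same holds with $0$ in place of $\alpha$ and a constant that depends on the problem.*

*Proof.* Since $|f_0|\le L$ on $X_\sigma$, $C/\theta$ intervals always suffice. It remains to prove the bound $C\theta^{-(n-1)/k}$ for small $\theta$. We may fix $\lambda$, $A$ and an index $i_0\in A$. Divide $R^n$ into grid cubes of side $h=\theta^{1/k}$.

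We first count the cubes that contain a point of $X_\sigma$ satisfying (5). At such a point $\|\nabla f_{i_0}\|\ge\sigma$ by (A2), and $|f_{i_0}|\le Ch$ on its cube. Cover $[-D,D]^n$ by $O(1)$ balls of a small fixed radius. If a ball contains such a point, then, since $k\ge2$, one partial derivative of $f_{i_0}$ has absolute value at least $\sigma/(2\sqrt n)$ throughout the doubled ball. By Fubini's theorem, the part of the doubled ball where $|f_{i_0}|\le Ch$ has volume $O(h)$. So there are $O(h^{1-n})$ such cubes.

On one of them, $\bar x+h[0,1]^n$, let $T_i$ be the Taylor polynomial of $f_i$ of degree $k-1$ at $\bar x$. Then $|f_i-T_i|\le Ch^k$ and $\|\nabla f_i-\nabla T_i\|\le Ch^{k-1}$ on the cube. The polynomial

$$G(\xi,\zeta)=\lambda T_0(\bar x+h\xi)+K\sum_{i\in A}\zeta_iT_i(\bar x+h\xi)$$

has degree at most $k$. If $x=\bar x+h\xi$ and $\mu=K\zeta$ satisfy (5), then

$$\|\nabla_\xi G\|\le h(K\theta+Ch^{k-1})\le C\theta,\qquad\|\nabla_\zeta G\|\le C\theta,\qquad|G-\lambda f_0(x)|\le C\theta.$$

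By (Y), each cube contributes $O(1)$ intervals of length $\theta$. This proves the first assertion.

For analytic data, let $G(x,\mu)=\lambda f_0(x)+\sum_{i\in A}\mu_if_i(x)$. The Łojasiewicz inequality [7] states that, near each point $z$, we have $|G-G(z)|^\vartheta\le C\|\nabla G\|$ for some $\vartheta\in(0,1)$. Hence $|G-G(z)|\le C\|\nabla G\|$ in a neighborhood of $z$. Finitely many such neighborhoods cover $[-D,D]^n\times[0,K]^A$. Therefore (5) places $f_0(x)$ within $C\theta$ of a fixed finite set. □

The following algorithm keeps a level $b_j$ that has been nearly attained, and tries to go below it by a variable gap $\Delta_j$. It never treats a failure of the solver as a lower bound for (P). The gap is updated like a trust-region radius, and only $\epsilon$, $p$ and $q$ need to be known.

**Adaptive Gap Algorithm:**

**Step 1:** Set $j=1$, $z^1=x^0$, $b_1=f_0(x^0)$ and $\Delta_1=\tau$.

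**Step 2:** Call the solver from $z^j$ with $M_j=b_j-\Delta_j$. Let $x^j$ be the output and $r_j=r(x^j,M_j)$.

**Step 3:** If $r_j\le\tau$ (a *success*), set $z^{j+1}=x^j$, $b_{j+1}=M_j$, $\Delta_{j+1}=2\Delta_j$, increase $j$ by one and return to Step 2.

**Step 4:** If $r_j\le2\tau$ or $x^j\in X$, stop with $x^j$.

**Step 5:** Otherwise (a *failure*), set $z^{j+1}=z^j$, $b_{j+1}=b_j$, $\Delta_{j+1}=\Delta_j/2$, increase $j$ by one and return to Step 2.

**Theorem 2.3.** *Assume (A1) and (A2). With any local solver, the algorithm stops at a $C\epsilon$-stationary point. The number of calls is*

*(i) at most $C/\tau$;*

*(ii) at most $C\epsilon^{-E}$ if (A3) holds;*

*(iii) $O(\log(1/\epsilon))$ for a fixed real analytic problem satisfying (A3), if $q\ge p$.*

*Proof.* By induction $r(z^j,b_j)\le\tau$, so (1) gives $r_j\le\tau+\Delta_j$. Thus no failure occurs when $\Delta_j=\tau$. It follows that every gap belongs to $\{\tau,2\tau,4\tau,\dots\}$ and that $r_j\le2\Delta_j$.

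Put $\Delta_0=\sigma^{p/q}/2$, so that $r(x,M)\le2\Delta_0$ implies $x\in X_\sigma$. If the algorithm stops, Theorem 2.1 applies to $x^j$. Since $x^j\in X$ or $r_j^\nu\le2^\nu\epsilon$, this point is $C\epsilon$-stationary.

Since $z^j\in X_\sigma$, we have $-L-1\le b_j\le L$. A success lowers $b_j$ by $\Delta_j$, so all gaps are at most $4L+2$. Hence, at any stage, the number of successes exceeds the number of failures by at most $\log_2((4L+2)/\tau)$. It remains to count the failures.

Let $n_\Delta$ be the number of failures with gap $\Delta$. Between two of them there is a success with gap $\Delta/2$. Their parameters are therefore at least $\Delta/2$ apart, which gives $n_\Delta\le C/\Delta$. Summing over the possible gaps proves termination and (i).

Now assume (A3). The gaps above $\Delta_0$ contribute $O(1)$ failures. Let $\tau\le\Delta\le\Delta_0$ and $\theta=\max\{\Delta,\Delta^\nu\}$, so that $\theta\ge\epsilon$. At a failure with gap $\Delta$ we have $x^j\notin X$ and $\tau<r_j\le2\Delta$. By Theorem 2.1, for a suitable constant $K$,

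$$x^j\in\Sigma(\theta),\qquad|M_j-f_0(x^j)|\le2\Delta.\tag{6}$$

Theorem 2.2 and the separation of the parameters give

$$n_\Delta\le C\theta^{1-\alpha}/\Delta.$$

The right side is $C\Delta^{-\alpha}$ if $q\ge p$, and $C\Delta^{\nu(1-\alpha)-1}$ if $q<p$. Both exponents are negative. The sum over the gaps is therefore at most $C\omega^{1-\alpha}/\tau=C\epsilon^{-E}$, which proves (ii).

In case (iii), Theorem 2.2 gives $n_\Delta=O(1)$, and there are $O(\log(1/\epsilon))$ possible gaps. □

To obtain $\lambda=1$, we add the reflection of the target used in [5, (3.7)].

**A Modified Adaptive Gap Algorithm:** If Step 4 would stop with $x^j\notin X$ and $f_0(x^j)<M_j$, replace $M_j$ by $2f_0(x^j)-M_j$ and call the solver from $x^j$. Replace $x^j$ and $r_j$ by the new values and go to Step 3.

**Theorem 2.4.** *Assume (A1) and (A2), and let $q\ge p$. The modified algorithm stops at a $C\epsilon$-KKT point, and assertions (i)–(iii) of Theorem 2.3 remain valid.*

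*Proof.* A reflection leaves $F(x^j,M_j)$ unchanged, so the new $r_j$ is still at most $2\tau$. Thus it never leads to a failure. A success still lowers $b_j$ by at least $\Delta_j$, and the previous counts of successes and failures apply.

Since $\tau^{q-1}=\epsilon^{p-1}$, Theorem 2.1 shows that a reflection lowers the parameter by at least $c\tau$. No later parameter exceeds the reflected one. So the parameters at which reflections occur are $c\tau$-separated, and they lie in $[-L-1,L]$. They also satisfy (6) with $\Delta=\theta=\tau$. Their number is therefore $O(1/\tau)$, $O(\tau^{-\alpha})$ and $O(1)$ in the three cases.

At termination either $f_0(x^j)>M_j$, so that $\lambda=1$, or $x^j\in X$, so that $\mu=0$ and the sign of $\lambda$ is irrelevant. □

**Remark 1.** Running the algorithms with $\epsilon/C$ in place of $\epsilon$ gives accuracy $\epsilon$ with the same orders.

## 3. Worst-case examples.

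All the examples have the same form. Put $d=n-1$ and write $x=(y,\eta)\in R^d\times R$. Consider

$$(P3)\qquad\begin{array}{ll}\min& f_0(y,\eta)=w(y)-\eta\\ \text{s.t.}& f_1(y,\eta)=a(y)\eta\le0,\quad-\eta-1\le0,\\ & y_i-\ell\le0,\quad-y_i-1\le0,\quad i=1,\dots,d,\end{array}$$

where $1\le\ell\le1/\epsilon$ and

$$w(y)=\sum_{i=1}^d\big(4\epsilon y_i+2^{i-1}S(y_i)\big),\qquad a(y)=\exp\sum_{i=1}^d(1-\sin y_i)\in[1,e^{2d}].$$

The feasible set is the box $[-1,\ell]^d\times[-1,0]$.

The function $S$ is a staircase. Fix a nondecreasing $C^\infty$ function $\psi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. A *step of height $H$ at $s\ge0$* is the function $H\psi((\cdot-s)/H^{1/k})$, which rises on an interval of width $H^{1/k}$. We take $S$ to be a finite sum of steps with nonoverlapping intervals and total height at most $1$. Then $S$ and its first $k$ derivatives are bounded independently of $\epsilon$.

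Where $S'=0$, the slope of $w$ is only $4\epsilon$. A parameter far below the current level makes $\eta$ positive, and the factor $a(y)$ then reverses this small slope. To make this precise, write

$$t=w(y)-\eta-M,\qquad u=q|t|^{q-1}\operatorname{sgn}t,\qquad\kappa=p\,a(y)^p(\eta^+)^{p-1}.$$

For $y\ge0$ and $\eta\ge-1$,

$$\partial_\eta F=\kappa-u,\qquad\partial_{y_i}F=u\,\partial_iw-\kappa\eta\cos y_i+p\big((y_i-\ell)^+\big)^{p-1}.\tag{7}$$

**Theorem 3.1.** *Problem (P3) has the following properties.*

*(i) It satisfies (A1) and (A2) with $m=2n$, $\sigma=1/(2n)$ and $L=L(n,k)$. If $\ell=1$, it satisfies (A3) with $D=2$.*

*(ii) No point with $y\ge0$ and $\eta\ge-1/2$ is $\epsilon$-stationary.*

*(iii) There is $C_1=C_1(n,p,q)>8$ such that $0<\eta\le8\epsilon$ and $w(y)-M>C_1\omega$ imply $u\ge2\kappa$.*

*Proof.* (i) Only (A2) needs an argument. At most one of the two constraints on each coordinate is nonnegative. If $0\le f_1\le\sigma$, then $\partial_\eta f_1\ge1$ and $|\partial_{y_i}f_1|\le\sigma$. Hence the $\ell_1$-norm of $\sum\mu_i\nabla f_i$ is at least $(1-d\sigma)\sum\mu_i\ge\frac12\sum\mu_i$, and its Euclidean norm is at least $\sigma\sum\mu_i$.

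(ii) Suppose such a point is $\epsilon$-stationary. The multipliers of the lower bounds vanish, so the $\eta$-component gives $|\mu_1a-\lambda|\le\epsilon$. Thus $\lambda=1$ and $0<\mu_1a\le2$. Since $\mu_1>0$, we have $|a\eta|\le\epsilon$, and so $|\eta|\le\epsilon$. The $y_1$-component is then at least $4\epsilon-\mu_1a|\eta|\ge2\epsilon$, a contradiction.

(iii) We have $t>(C_1-8)\omega$, so $u\ge q(C_1-8)^{q-1}\epsilon^{p-1}$ by (2). Also $\kappa\le pe^{2dp}(8\epsilon)^{p-1}$. Any sufficiently large $C_1$ will do. □

**Example 3.1** This example adapts the classical constructions of functions with many critical values, due to Whitney [11] and, in separable form, Grinberg [6]. Take $\ell=1$. For an integer $l=\sum_jl_j2^j$ with binary digits $l_j$, let $\phi(l)=\sum_jl_j2^{dj}$. Starting at $s_0=0$, place consecutive steps of heights

$$\omega\big(\phi(l)-\phi(l-1)\big),\qquad1\le l<2^J,$$

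and let $s_l$ be the right end of the $l$-th step. Then $S(s_l)=\omega\phi(l)$ and $S'(s_l)=0$.

If $2^j$ is the largest power of $2$ dividing $l$, then $1\le\phi(l)-\phi(l-1)\le2^{dj}$. There are $2^{J-j-1}$ such $l$. The total width is therefore at most

$$\omega^{1/k}\,2^{J-1}\sum_{j=0}^{J-1}2^{j(d/k-1)}.$$

Choose the largest $J$ for which this expression is at most $1$. The total height is then at most $1$ as well. Put $N=2^{dJ}$. Summing the geometric series gives

$$N\ge c\,\omega^{-\alpha}\quad(d\ne k),\qquad N\ge c\,\omega^{-1}\big(\log(1/\epsilon)\big)^{-k}\quad(d=k).\tag{8}$$

Call the points $\gamma=(s_{l_1},\dots,s_{l_d})\in[0,1]^d$ *gates*. At a gate, $\partial_iw=4\epsilon$ for every $i$, and

$$j\omega\le w(\gamma)\le(j+4d)\omega,\qquad\text{where }j=\sum_{i=1}^d2^{i-1}\phi(l_i).$$

The integer $j$ interleaves the digits of $l_1,\dots,l_d$, so it takes every value from $0$ to $N-1$. Consequently, every closed subinterval of $[0,(N-1)\omega]$ of length $(4d+1)\omega$ contains the value of $w$ at a gate.

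Finally, choose $x^0=(y^0,0)$ with $y^0\in[0,1]^d$ and $w(y^0)=N\omega/2$.

**Theorem 3.2.** *Let $p,q>1$. For Example 3.1 there is a local solver with which every warm-started scheme needs at least $c\epsilon^{-E}$ calls to obtain an $\epsilon$-stationary output, if $k\ne n-1$. If $k=n-1$, the bound is $c\epsilon^{-E}(\log(1/\epsilon))^{-k}$. The solver always returns an exact local minimizer of $F(\cdot,M)$.*

*Proof.* For a gate $\gamma$, let $O_\gamma=\{(y,\eta)\mid y\ge\gamma\}$. The function $F(\cdot,M)$ is coercive, so it attains its minimum on $O_\gamma$. We claim that, if $w(\gamma)-M>C_1\omega$, then every minimizer $(y,\eta)$ is interior to $O_\gamma$ and has $\eta>0$.

Indeed, $w(y)\ge w(\gamma)$, and $\partial_\eta F=0$ at the minimizer. If $\eta\le0$, then $u>0$ and $\partial_\eta F\le-u<0$. So $\eta>0$ and $u=\kappa>0$. Theorem 3.1(iii) now gives $\eta>8\epsilon$. If $y_i=\gamma_i$ for some $i$, then $\cos y_i>1/2$, and (7) gives

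$$\partial_{y_i}F=\kappa(4\epsilon-\eta\cos y_i)<0.$$

This contradicts minimality and proves the claim.

Put $C_2=C_1+4d+1$, and fix $C_3\ge C_2$ with $C_3^q\ge(e^{2d}C_2)^p$. Let $B_j=N\omega/2-jC_3\tau$. For each $j\ge1$ with $B_j\ge0$, choose a gate $\gamma^j$ with

$$B_j+C_1\omega\le w(\gamma^j)\le B_j+C_2\omega.$$

This is possible because $N$ is large. While $B_j\ge0$, the solver answers the $j$-th call as follows.

- (a) If $M\ge B_j$, it returns a point $(y,0)$ with $y\in[0,1]^d$ and $w(y)=M$. Such a point exists because $0\le M\le w(y^0)$. It is a global minimizer, with $F=0$.
- (b) If $M<B_j$, it returns a minimizer of $F(\cdot,M)$ on $U_j=O_{\gamma^1}\cup\dots\cup O_{\gamma^j}$. The claim applies to each of these gates, so the output is a local minimizer on $R^n$.

Later calls are answered with global minimizers.

We must check that $F$ does not increase in case (b). This is clear if the starting point $z$ is an earlier output of type (b), since then $z\in U_j$. Otherwise $z$ is feasible and $f_0(z)\ge B_{j-1}$, so

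$$F(z,M)\ge(B_j-M+C_3\tau)^q.$$

If $q\ge p$, then $\omega=\tau$, and the point $(\gamma^j,0)\in U_j$ has value at most $(B_j-M+C_2\tau)^q\le F(z,M)$. If $q<p$, then $\omega=\epsilon$ and $\tau^q=\epsilon^p$. The point $(\gamma^j,w(\gamma^j)-B_j)\in U_j$ then has value at most

$$(B_j-M)^q+(e^{2d}C_2\epsilon)^p\le(B_j-M)^q+(C_3\tau)^q\le F(z,M).$$

So the solver satisfies (1).

By Theorem 3.1(ii), no output of type (a) or (b) is $\epsilon$-stationary. Hence more than $N\omega/(2C_3\tau)$ calls are needed. The theorem follows from (8) and (2). □

The solver in Theorem 3.2 may jump between distant points. The next example shows that, in the plane, steepest descent is already as slow as Theorem 2.3 permits when $q\ge p$. Slow one-dimensional examples for unconstrained methods appear in [3]. Here the example must also withstand every choice of the parameters.

**Example 3.2** Let $n=2$ and $q\ge p$, so that $\omega=\tau$. Put $h=\tau^{1/k}$, and let $\ell=2\pi J+1$ for an integer $J\ge0$. The gates are now the intervals

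$$[2\pi l+2ih,\ 2\pi l+(2i+1)h],\qquad0\le l\le J,\quad0\le i<\lfloor1/(2h)\rfloor.$$

Denote them by $G_0,\dots,G_{N-1}$ from left to right, and place a step of height $\tau$ at the right end of each. On $G_j$ we have $w=j\tau+4\epsilon y$ and $\cos y>1/2$. Take $x^0=(\ell,0)$. We consider two choices of $J$:

- the *short box*, with $J=0$, for which $N\ge c\tau^{-1/k}=c\epsilon^{-E}$;
- the *long box*, with the largest $J$ such that $N\tau\le1/4$, for which $N\ge c/\tau$.

In both cases $N\tau\le1/4$ and $\epsilon\ell\le Ch$. Hence $0\le w<1/2$ on $[0,\ell+1]$.

**Theorem 3.3.** *Fix $\underline M<0$, and let $\epsilon$ be small also in terms of $\underline M$. In Example 3.2, consider a warm-started scheme whose parameters lie in $[\underline M,f_0(x^0)]$. Suppose each call follows a solution of $\dot x=-\nabla F(x,M)$ for any finite time, or to a limit point. Then at least $cN$ calls are needed to obtain an $\epsilon$-stationary output. Thus the short and long boxes attain the orders in Theorem 2.3(ii) and (i), respectively.*

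*Proof.* Let $\Omega=[0,\ell+1]\times[-1/2,1-\underline M]$. We examine (7) on three sides of $\Omega$.

- On $\eta=-1/2$ we have $t>0$ and $\kappa=0$, so $\dot\eta>0$.
- On $\eta=1-\underline M$ we have $t<0$, so $\dot\eta<0$.
- On $y=\ell+1$ we have $\cos y=\cos2<0$ and $w'=4\epsilon$, so $\dot y\le4\epsilon|u|-p<0$.

Thus a trajectory can leave $\Omega$ only through $y=0$. By Theorem 3.1(ii), $\Omega$ contains no $\epsilon$-stationary point.

While $y$ lies in a gate, (7) gives

$$\dot y+4\epsilon\dot\eta=\kappa(\eta\cos y-4\epsilon).$$

This is at least $-4\epsilon\kappa$ in the band $0<\eta<8\epsilon$, and it is nonnegative elsewhere. Call a gate *low* if $w\le M$ on it, and *high* if $w>M+C_1\tau$ on it. Inside the band, $\dot\eta=u-\kappa\le-\kappa$ on a low gate, and $\dot\eta\ge\kappa$ on a high gate by Theorem 3.1(iii). Define

$$V_\pm=y+4\epsilon\eta\pm4\epsilon\min\{\eta^+,8\epsilon\}.$$

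Differentiating almost everywhere, we see that $V_-$ is nondecreasing in a low gate and $V_+$ is nondecreasing in a high gate. On $\Omega$ we have $V_\pm-y=O(\epsilon)$, whereas a gate has length $h\ge\epsilon^{1/2}$. So a call cannot cross a low or a high gate from right to left.

The values of $w$ on consecutive gates are at least $\tau$ apart. Hence, for each $M$, at most $C_1+1$ gates are neither low nor high. It follows that the number of gates contained in $[0,y]$ falls by at most $C_1+2$ during one call. This number is $N$ at $x^0$. Therefore all trajectories of the first $j$ calls stay in $\Omega$ whenever $j(C_1+2)<N$. □

**Example 3.3** Take the short box of Example 3.2 with $\underline M=-1$ and a fixed small $\epsilon$. Apply the modified OPFA algorithm of [9]. It uses $M_j=(a_j+b_j)/2$, raises $a_j$ to $M_j$ if $F(x^j,M_j)>0$, and otherwise lowers $b_j$ to $M_j$. Solve the subproblems by warm-started continuous steepest descent with any tolerances. Here $b_1=f_0(x^0)=N\tau+4\epsilon$. Choose $a_1=-b_1/2$, which is admissible because $\min_Xf_0=-4\epsilon>a_1$.

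For $M_1=b_1/4$, the gate $G_{N-1}$ is high. So the first output has $w(y)>M_1$. A zero of $F(\cdot,M_1)$ has $w(y)=M_1+\eta\le M_1$, and hence $F(x^1,M_1)>0$. It follows that $M_j\ge M_1$ for all $j$.

The gate $G_0$ is then low in every call. The function $V_-$ does not depend on $M$, so no concatenation of the trajectories crosses $G_0$. All iterates and all their limit points therefore lie in $\Omega$, which contains no KKT point. This happens although $X$ is a box and (A1)–(A3) hold. In particular, the multiplier relation in [9, Theorem 2.5(1)] cannot be strengthened to the KKT conditions.

**Remark 2.** As usual for worst-case bounds, the examples depend on $\epsilon$. The lower bounds count subproblems and concern warm starts only. For $n\ge3$ or $q<p$, sharpness of $E$ is proved for the solver of Theorem 3.2. We do not know whether steepest descent attains $E$ in these cases.

## 4. Conclusions.

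Under (A1)–(A3), the worst-case number of warm-started local solves for $F(x,M)$ has order $\epsilon^{-E}$, up to a logarithmic factor when $k=n-1$. The adaptive gap algorithm attains this order without knowing the smoothness of the data, whereas bisection with a local solver may fail to approach any KKT point.

The formula also measures the effect of $(P,Q)$. The exponent is $\alpha$ for $(q,p)=(2,2)$ and $\alpha+1$ for the twice differentiable pair $(2,4)$, so that pair costs an extra factor $1/\epsilon$ in the worst case. Increasing $q$ lowers the exponent, but no fixed pair of powers restores the logarithmic count on the whole class. For each fixed analytic problem in the class, the count is logarithmic when $q\ge p$.
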